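# A margin law for the regret of stochastic policy gradient

Claude

*Autonomous unpublished manuscript*

Research note, January 2027

## Abstract

With $K$ arms and a small learning rate $\eta$, stochastic gradient bandits have expected regret equivalent to $\frac{K-1}{K\eta}\log T$ (Baudry, 2026). We show that $\frac{K-1}{K}$ is an inverse squared margin. The same law governs REINFORCE in finite-horizon Markov decision processes, with arbitrary linear features and any constant learning rate. Suppose that the optimal action is unique at the states visited by the optimal policy, and that the features separate these actions with margin $\gamma$. Then almost every run has either linear regret or regret equivalent to $\frac{\log T}{\eta\gamma^2}$. In the second case, the parameter divided by $\log t$ converges to the hard-margin support vector machine of those states. The law depends on sampling noise: exact gradient ascent can violate it, with regret larger by an arbitrary factor.

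## Introduction

Our starting point is the exact regret coefficient $\frac{K-1}{K\eta}$ obtained by Baudry (2026, Lemma 3.1) for Stochastic Gradient Bandits (`SGB`). It contains neither the gaps nor the reward variances, and its derivation uses a single state, one logit per arm, and a small learning rate. We explain where it comes from and determine it for REINFORCE (Williams, 1992) with linear function approximation in a Markov decision process (MDP).

The number $\frac{K-1}{K}$ is the smallest squared norm of a logit vector that places the best arm one unit above all others. In general, its role is played by $\|w^*\|^2=1/\gamma^2$, where $w^*$ is the maximum-margin classifier of the optimal actions along optimal trajectories. For every fixed learning rate, we obtain the following results.

(1) *A dichotomy with an exact coefficient.* Almost surely, regret is either linear or equivalent to $\frac{\log T}{\eta\gamma^2}$ (Theorem 2.1). No intermediate growth rate and no other coefficient can occur.

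(2) *The implicit bias of REINFORCE.* In the logarithmic case, $\theta_t/\log t\to w^*$. The limit ignores the rewards at states that the optimal policy avoids. In particular, REINFORCE can unlearn how to recover from an error that it makes infinitely often.

(3) *Expected regret.* Expected regret is equivalent to $\frac{\log T}{\eta\gamma^2}$ plus a failure term (Theorem 3.1). The tabular coefficient is a special case.

(4) *A separation from exact gradients.* Exact gradient ascent, when it converges to the optimal value, never has a smaller coefficient. Its coefficient can be larger by an arbitrary factor, already with horizon two and two features (Proposition 3.2).

Almost sure convergence at any constant learning rate is known for tabular bandits (Mei et al., 2024), for tabular MDPs (Robertson et al., 2025), and for bandits under conditions on the features (Lin et al., 2025). The two bandit papers also give pathwise $O(\log T)$ regret, without identifying the coefficient. The split into post-convergence and failure regret was introduced by Baudry et al. (2025), and Jia and Ouyang (2026) bounded the tabular failure term for general gaps.

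Maximum-margin limits are classical in supervised learning (Soudry et al., 2018; Nacson et al., 2019), as is measuring time by accumulated loss (Ji and Telgarsky, 2021). For binary outcome rewards, Mousavi-Hosseini and Erdogdu (2026) prove margin-based guarantees for variants of policy gradient. The preprint *Solvable Yet Lost* (2026) uses a convex-hull test on the features to determine which prompts are learned. When all errors receive the same reward, the main difficulty treated here is absent. In a general MDP, the cost of an error depends on the policy followed afterwards, and this can change the limit of the deterministic dynamics. We prove that sampling noise removes this effect. The proof compares the iterates with a flow, as in Benaïm and Hirsch (1996), through an induction on faces in the spirit of Fayolle et al. (1995).

Our results are asymptotic, and the constants produced by the induction can be very large. We give lower bounds on the probability of the logarithmic case, but we do not characterize when it equals one.

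Section 1 sets up the model and recalls the tabular result. Section 2 proves the pathwise law. Section 3 treats expected regret and exact gradients.

## 1 The model and the tabular coefficient

### 1.1 Algorithm, notation, and assumptions

Each round $t\ge1$ is an episode of a fixed MDP with horizon $H$, finitely many states arranged in layers, finite action sets, and mean rewards $\mu(s,a)$. Given features $x_{s,a}\in\mathbb R^d$, the policy and its mean feature are

$$\pi_\theta(a\mid s)=\frac{\exp\langle x_{s,a},\theta\rangle}{\sum_{a'}\exp\langle x_{s,a'},\theta\rangle},\qquad \bar x_s(\theta)=\sum_a\pi_\theta(a\mid s)\,x_{s,a}.$$

A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has probability $p_\theta(\tau)$ and mean return $\mu(\tau)=\sum_h\mu(s_h,a_h)$. We only consider trajectories of positive probability.

Let $\mathcal F_t$ be the information available before round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The learner draws $\tau_t$ from $p_{\theta_t}$ and observes a return $Y_t$ with $\mathbb E[Y_t\mid\mathcal F_t,\tau_t]=\mu(\tau_t)$. It subtracts a baseline $b_t$, which is an $\mathcal F_t$-measurable function of the initial state. With $X_t=Y_t-b_t$, a fixed $\eta>0$, and any $\theta_1\in\mathbb R^d$, the update is

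$$\theta_{t+1}=\theta_t+\eta X_t\nabla\log p_{\theta_t}(\tau_t),\qquad \nabla\log p_\theta(\tau)=\sum_{h=1}^H\big(x_{s_h,a_h}-\bar x_{s_h}(\theta)\big).\tag{1.1}$$

This covers `SGB` (one state and one-hot features), contextual bandits ($H=1$), and linear autoregressive policies (states are prefixes).

Let $J(\theta)$ be the expected return, $J^*$ the optimal value of the MDP, and $V^*,Q^*$ its optimal value functions. We define

$$\Delta(\theta)=J^*-J(\theta),\qquad \Delta_t=\Delta(\theta_t),\qquad \mathrm{Reg}_T=\sum_{t=1}^T\Delta_t,\qquad R_T=\mathbb E[\mathrm{Reg}_T].$$

The update is unbiased: $\mathbb E_t[\theta_{t+1}-\theta_t]=\eta\nabla J(\theta_t)$.

**Assumptions.** We assume that $|X_t|\le M$ for a deterministic $M$. Rewards may be deterministic.

Let $a^*$ be a deterministic optimal policy, and let $\mathcal S^*$ be the set of states that it visits with positive probability. We assume that some state of $\mathcal S^*$ has at least two actions, and that

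$$\Delta_{\min}:=\min\{V^*(s)-Q^*(s,a):\ s\in\mathcal S^*,\ a\ne a^*(s)\}>0 .$$

Ties between suboptimal actions, and all ties outside $\mathcal S^*$, are allowed.

**The margin.** Define

$$\mathcal Z=\{x_{s,a^*(s)}-x_{s,a}:\ s\in\mathcal S^*,\ a\neq a^*(s)\},\qquad m(\theta)=\min_{z\in\mathcal Z}\langle z,\theta\rangle .$$

Let $u$ be the point of smallest norm in the convex hull of $\mathcal Z$, and let $\gamma=\|u\|$. Then $m(u)=\gamma^2$, and $m(\theta)\le\langle u,\theta\rangle$ for all $\theta$.

If $\gamma=0$, then $m\le0$ everywhere, and Lemma 2.4(a) shows that regret is linear. We therefore assume $\gamma>0$. The hard-margin support vector machine is

$$w^*=\operatorname*{argmin}\{\|w\|^2:\ \langle z,w\rangle\ge1\text{ for all }z\in\mathcal Z\}=\frac{u}{\gamma^2}.$$

Indeed, $u/\gamma^2$ is feasible, and every feasible $w$ satisfies $\langle u,w\rangle\ge1$.

### 1.2 The result of Baudry

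For bounded rewards, Theorem 2.1 and Lemma 3.1 of Baudry (2026) give the following statement.

**Theorem 1.1** (Baudry)**.** *Consider one state with $K$ arms, one-hot features, and $\theta_1=0$. If $\eta KM^2\exp(\eta KM)<2\Delta_{\min}$, then*

$$\mathbb E\Big[\sum_{t\ge1}\big(1-\pi_{\theta_t}(a^*)\big)\Delta_t\Big]<\infty\qquad\text{and}\qquad\lim_{T\to\infty}\frac{R_T}{\log T}=\frac{K-1}{K\eta}.$$

In this setting $w^*=e_{a^*}-\frac1K\mathbf 1$, so $\frac{K-1}{K}=\|w^*\|^2=1/\gamma^2$.

## 2 Main result and detailed analysis

**Theorem 2.1** (Margin law)**.** *Under the assumptions of Section 1.1, fix any $\eta>0$. There are constants $\delta,\lambda,C>0$, independent of $\theta_1$, with the following properties.*

*(a) Almost surely, either $\Delta_t>\delta$ for all large $t$, or*

$$\lim_{t\to\infty}\frac{\theta_t}{\log t}=w^*\qquad\text{and}\qquad\lim_{T\to\infty}\frac{\mathrm{Reg}_T}{\log T}=\frac1{\eta\gamma^2}.\tag{2.1}$$

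*(b) The event $\mathcal C$ on which (2.1) holds satisfies $\mathbb P(\mathcal C)\ge1-C\Delta(\theta_1)^\lambda$. If $\mu(\tau)-b_t$ is bounded below by a positive constant over all rounds and all trajectories of $a^*$, then $\mathbb P(\mathcal C)>0$ for every $\theta_1$.*

**Short discussion of the result.** Rewards and transitions enter (2.1) only through $a^*$ and $\mathcal S^*$. The baseline and the initialization do not enter at all.

Part (a) turns any almost sure convergence theorem for (1.1) into an exact regret theorem, and $\liminf_t\Delta_t=0$ is already enough. For one-hot features with $K_s$ actions at state $s$, the coefficient is

$$\frac1\eta\sum_{s\in\mathcal S^*}\frac{K_s-1}{K_s}.$$

For example, Mei et al. (2024) prove that $\Delta_t\to0$ almost surely for `SGB` without a baseline, for every $\eta$, when rewards are bounded and i.i.d. with distinct means. In that setting, the coefficient of Theorem 1.1 therefore holds pathwise at every learning rate.

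The first limit in (2.1) also describes the policy at every state, including those outside $\mathcal S^*$:

$$\frac{\log\pi_{\theta_t}(a\mid s)}{\log t}\longrightarrow\langle x_{s,a},w^*\rangle-\max_{a'}\langle x_{s,a'},w^*\rangle .$$

**Breaking down the argument.** A *first error* is a partial trajectory $e=(s_1,a_1,\dots,s_h,a_h)$ that follows $a^*$ before step $h$ and has $a_h\ne a^*(s_h)$. We write $p_\theta(e)$ for its probability and set

$$z_e=x_{s_h,a^*(s_h)}-x_{s_h,a_h}\in\mathcal Z,\qquad g_e(\theta)=V^*(s_h)-Q^{\pi_\theta}(s_h,a_h)\ge\Delta_{\min}.$$

Lemma 2.4 shows that

$$\Delta(\theta)=\sum_e p_\theta(e)\,g_e(\theta).\tag{2.2}$$

If time is measured by $\eta$ times the accumulated regret, the mean velocity of the parameter is $F=-\nabla\log\Delta$. Near the optimal policy, $-\log\Delta=m+O(1)$. This suggests comparing the iterates with the gradient flow of the concave function $m$. That flow has asymptotic velocity $u$, which would give (2.1).

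The obstacle is that the bounded term need not have a small gradient. The cost $g_e$ changes near each hyperplane on which two actions of some state have equal logits. We call these hyperplanes *walls*. A wall can hold the exact gradient dynamics forever, as Section 3.2 shows. An argument that only treats the noise as a negligible error therefore cannot prove the theorem.

We instead use induction over intersections of walls. If the flow of $m$ stays on an intersection, the forces from its walls are normal to it and do not alter the motion along it. If the flow leaves, we show that sampling noise eventually carries the iterates far enough away for the induction hypothesis to apply.

*Proof of Theorem 2.1.* Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the MDP, the features, $M$, and $\eta$. Let $\Xi$ be the set of differences $x_{s,a}-x_{s,a'}$ over all states, and let $D=\max\{1,H\max_{\xi\in\Xi}\|\xi\|\}$. We use two supporting results, Lemmas 2.4 and 2.5, proved in Section 2.2.

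**1. The regret clock.** Set $\ell_t=\eta\sum_{i<t}\Delta_i$. This clock has bounded increments, and it diverges almost surely by Lemma 2.5. Unbiasedness gives

$$\mathbb E_t[\theta_{t+1}-\theta_t]=(\ell_{t+1}-\ell_t)F(\theta_t).\tag{2.3}$$

For $\ell\ge0$, define the stopping time $t(\ell)=\min\{t:\ell_t\ge\ell\}$, and write $\vartheta(\ell)=\theta_{t(\ell)}$ and $\mathcal G_\ell=\mathcal F_{t(\ell)}$. The rounds with $\ell\le\ell_t<\ell+L$ form a *block of length $L$*. The *path length* of a block is the sum of $\|\theta_{t+1}-\theta_t\|$ over its rounds.

**2. The reference flow.** Consider the differential inclusion

$$\dot y\in\partial m(y)=\operatorname{conv}\{z\in\mathcal Z:\langle z,y\rangle=m(y)\}.$$

Since $m$ is finite and concave, there is a unique Lipschitz solution $\ell\mapsto\Phi_\ell(y)$ from each initial point $y$, and every map $\Phi_\ell$ is nonexpansive (Brezis, 1973, Theorem 3.1). The speed lies in $[\gamma,D]$.

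At almost every time, each $z$ attaining the minimum satisfies $\langle z,\dot y\rangle=\frac{d}{d\ell}m(y)$. This derivative therefore equals $\|\dot y\|^2$. Also, $u\in\partial m(\ell u)$ for all $\ell\ge0$. Hence

$$m(\Phi_\ell(y))\ge m(y)+\gamma^2\ell,\qquad\Phi_\ell(0)=\ell u.\tag{2.4}$$

The main step is the following lemma, proved in Section 2.1.

**Lemma 2.2** (Flow approximation)**.** *For every $\varepsilon>0$ and every sufficiently large $L$, there is $\rho>0$ such that, for all $\ell\ge0$,*

$$\mathbb E\big[\|\vartheta(\ell+L)-\Phi_L(\vartheta(\ell))\|\ \big|\ \mathcal G_\ell\big]\le\varepsilon L\tag{2.5}$$

*on the event $\{m(\vartheta(\ell))\ge\rho\}$. The choices of $L$ and $\rho$ do not depend on $\theta_1$.*

**3. The dichotomy.** Fix $\varepsilon=\gamma^2/(2D)$, together with $L\ge1$ and $\rho$ from Lemma 2.2. Let $m_k=m(\vartheta(kL))$. The function $m$ is $D$-Lipschitz, so (2.4) and (2.5) give

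$$\mathbb E[m_{k+1}-m_k\mid\mathcal G_{kL}]\ge\gamma^2L/2\qquad\text{on }\{m_k\ge\rho\}.$$

By Lemma 2.5(c), there are $\lambda,c>0$ such that $W_k=\exp(-\lambda\max\{m_k,\rho\})$ satisfies

$$\mathbb E[W_{k+1}\mid\mathcal G_{kL}]\le W_k\big(1-c\,\mathbf 1\{m_k\ge\rho\}\big).\tag{2.6}$$

When $m_k<\rho$, this holds because $W_k$ has its largest possible value. Thus $W_k$ converges and $\sum_kW_k\mathbf 1\{m_k\ge\rho\}<\infty$ almost surely. If the limit is zero, then $m_k\to\infty$. Otherwise, $m_k<\rho$ for all large $k$.

We next control the rounds inside the blocks. By Lemma 2.5(a), there is $\rho'>\rho$ such that, for any stopping time $t_0$, on the event that $t_0$ lies in the $k$th block,

$$\mathbb P\big(|m_{k+1}-m(\theta_{t_0})|\le\rho'-\rho\ \big|\ \mathcal F_{t_0}\big)\ge\tfrac12.\tag{2.7}$$

Let $E_k$ be the event that this block contains a round with $m(\theta_t)\ge\rho'$. Applying (2.7) at the first such round gives

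$$\mathbb P(m_{k+1}\ge\rho\mid\mathcal G_{kL})\ge\tfrac12\mathbb P(E_k\mid\mathcal G_{kL}).$$

By Lévy's conditional Borel–Cantelli lemma, if $m_k<\rho$ eventually, then only finitely many $E_k$ occur. Lemma 2.4(a) provides $\delta>0$ such that

$$m(\theta)<\rho'\quad\Longrightarrow\quad\Delta(\theta)>\delta.\tag{2.8}$$

This gives the first alternative of the theorem. It remains to prove (2.1) on $\{m_k\to\infty\}$.

**4. The limiting direction.** Let $\zeta_k=\|\vartheta((k+1)L)-\Phi_L(\vartheta(kL))\|$. Nonexpansiveness and (2.4) give

$$\|\vartheta(nL)-nLu\|\le\|\theta_1\|+\sum_{k<n}\zeta_k .$$

The $\zeta_k$ have bounded conditional second moments by Lemma 2.5(a). The martingale strong law and (2.5) imply $\limsup_n\frac1n\sum_{k<n}\zeta_k\le\varepsilon L$ on $\{m_k\to\infty\}$. The path length of the $k$th block is $o(k)$ almost surely, by Lemma 2.5(a) and Borel–Cantelli. Hence

$$\limsup_{t\to\infty}\|\theta_t/\ell_t-u\|\le\varepsilon .$$

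Since $m(u)=\gamma^2>D\varepsilon$, it follows that $m(\theta_t)\to\infty$ along all rounds. We can therefore repeat this step for a sequence $\varepsilon\downarrow0$, with the corresponding values of $L$ and $\rho$. We obtain $\theta_t/\ell_t\to u$.

**5. Returning to rounds.** Lemma 2.4(a) now gives $\Delta_t=\exp(-(\gamma^2+o(1))\ell_t)$. Since $\ell_{t+1}-\ell_t=\eta\Delta_t\to0$, every $q>0$ satisfies

$$e^{q\ell_{t+1}}-e^{q\ell_t}=\exp\big((q-\gamma^2+o(1))\ell_t\big).\tag{2.9}$$

These increments tend to infinity if $q>\gamma^2$, and to zero if $q<\gamma^2$. Summing shows that $\ell_t/\log t\to1/\gamma^2$. Both limits in (2.1) follow, because $w^*=u/\gamma^2$ and $\mathrm{Reg}_T=\ell_{T+1}/\eta$.

**6. The probability of convergence.** Outside $\mathcal C$, the limit of $W_k$ is $e^{-\lambda\rho}$. The supermartingale inequality gives $1-\mathbb P(\mathcal C)\le e^{\lambda\rho}W_0$, which is at most $C\Delta(\theta_1)^\lambda$ by Lemma 2.4(a).

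The same bound applies to the process restarted at any round. For the last claim, it thus suffices to reach any given level $m\ge\rho_*$ with positive probability. We use the perceptron argument of Novikoff (1962).

While $m(\theta_t)<\rho_*$, choose a trajectory of $a^*$ through a state attaining the minimum in $m(\theta_t)$. With positive probability, it is sampled and $X_t$ is at least the constant in the hypothesis. The update is then $\eta X_t$ times a sum of terms $\pi_{\theta_t}(a\mid s)z$, with $z=x_{s,a^*(s)}-x_{s,a}\in\mathcal Z$. The weights sum to at least $1/(1+e^{\rho_*})$, so $\langle u,\theta_t\rangle$ increases by at least a positive constant.

Since $\pi_{\theta_t}(a\mid s)\le e^{-\langle z,\theta_t\rangle}$, each term satisfies $\pi_{\theta_t}(a\mid s)\langle z,\theta_t\rangle\le1$. Hence $\|\theta_t\|^2$ increases by at most a constant. By Cauchy–Schwarz, the number of consecutive such rounds is bounded, so the level is reached with positive probability. □

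### 2.1 Proof of the flow approximation

The effect of sampling noise enters through the next estimate. It concerns any direction that increases all the nearly smallest margins, even if the mean update points the other way.

**Lemma 2.3** (One-step escape estimate)**.** *Let $\mathcal Z_0\subseteq\mathcal Z$, and let $v$ be a unit vector with $\langle v,z\rangle\ge c_0>0$ for all $z\in\mathcal Z_0$. There are $q,\rho_0>0$ such that*

$$\mathbb E_t\big[\exp(q\langle v,\theta_{t+1}-\theta_t\rangle)\big]\ge1+\eta\Delta_t$$

*whenever $m(\theta_t)\ge\rho_0$ and $\langle z,\theta_t\rangle\ge m(\theta_t)+\rho_0$ for all $z\in\mathcal Z\setminus\mathcal Z_0$.*

We defer its proof to Section 2.1.1.

*Proof of Lemma 2.2.* Let $\mathcal N=\Xi\cup\{z-z':z,z'\in\mathcal Z\}$. Its vectors have norm at most $2D$. Call a subspace *admissible* if it is spanned by a subset of $\mathcal N$. There are finitely many such subspaces, including $\{0\}$. For admissible $U$, call $\theta$ *$(U,\rho)$-regular* if

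$$m(\theta)\ge\rho\qquad\text{and}\qquad|\langle \xi,\theta\rangle|\ge\rho\quad\text{for all }\xi\in\mathcal N\setminus U.$$

We prove the following claim by induction on $\dim U$.

> For every $\varepsilon>0$ and every sufficiently large $L$, there is $\rho$ such that (2.5) holds whenever $\vartheta(\ell)$ is $(U,\rho)$-regular.

The lemma is the case $U=\operatorname{span}\mathcal N$.

Fix $U$, condition on $\mathcal G_\ell$, and suppose that $\vartheta(\ell)$ is $(U,\rho)$-regular. The parameter $\rho$ will be chosen last. We write $o_\rho(1)$ for a deterministic quantity that tends to zero as $\rho\to\infty$, with all other parameters fixed.

**Localization.** Choose $z_0$ attaining the minimum in $m(\vartheta(\ell))$, and let $\mathcal Z_0=\{z\in\mathcal Z:z-z_0\in U\}$. There are finitely many possible sets $\mathcal Z_0$, so all constants below can be chosen uniformly over them. Let $\Pi$ be the orthogonal projection onto $U$. All vectors of $\mathcal Z_0$ have the same component $z^\perp=(I-\Pi)z_0$.

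Let $\mathcal B$ and $\mathcal B'$ be the balls centered at $\vartheta(\ell)$ with radii $\rho/(4D)$ and $\rho/(8D)$. Every $\theta\in\mathcal B$ is $(U,\rho/2)$-regular and satisfies

$$\langle z,\theta\rangle\ge m(\theta)+\rho/2\qquad\text{for }z\in\mathcal Z\setminus\mathcal Z_0.\tag{2.10}$$

By Lemma 2.5(a), the iterates leave $\mathcal B'$ within any fixed clock time with probability $o_\rho(1)$.

Let $\Psi$ be the gradient flow on $U$ of the concave function $y\mapsto\min_{z\in\mathcal Z_0}\langle\Pi z,y\rangle$. It is nonexpansive and has speed at most $D$. For $\theta\in\mathcal B'$, $0\le l\le L$, and $\rho\ge8D^2L$,

$$\Phi_l(\theta)=(I-\Pi)\theta+l\,z^\perp+\Psi_l(\Pi\theta).\tag{2.11}$$

Indeed, the right side stays in $\mathcal B$, where it solves $\dot y\in\partial m(y)$ by (2.10).

**The component orthogonal to $U$.** Lemma 2.4(b) gives $(I-\Pi)F=z^\perp+O(e^{-\rho/2})$ on $\mathcal B$, and $F$ is bounded everywhere. Summing (2.3) over the block and using Lemma 2.5(b), we obtain

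$$\mathbb E\big\|(I-\Pi)\big(\vartheta(\ell+L)-\Phi_L(\vartheta(\ell))\big)\big\|\le C\sqrt L+o_\rho(1).\tag{2.12}$$

This proves the claim for $U=\{0\}$. We now assume $U\neq\{0\}$.

**Using the induction hypothesis.** Let $c_0$ be the distance from the origin to $\operatorname{conv}(\Pi\mathcal Z_0)$. If $c_0>0$, we may assume $\varepsilon\le c_0/2$. Choose $L_1\ge1$ and $\rho_1$ for which the claim holds, with this $\varepsilon$, for every admissible $U'\subsetneq U$.

There is $r>0$ with the following property: if the vectors $\xi\in\mathcal N\cap U$ with $|\langle\xi,\theta\rangle|<\rho_1$ span $U$, then $\|\Pi\theta\|\le r$. This holds because $\mathcal N$ contains finitely many bases of $U$. For $\rho\ge2\rho_1$, every $\theta\in\mathcal B$ with $\|\Pi\theta\|>r$ is therefore $(U',\rho_1)$-regular for some admissible $U'\subsetneq U$.

Let $n=\lfloor L/L_1\rfloor$, and define

$$y_k=\Pi\,\vartheta(\ell+kL_1),\qquad\zeta_k=\|y_{k+1}-\Psi_{L_1}(y_k)\|.$$

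Call $k$ *central* if $\|y_k\|\le r$. Given $\mathcal G_{\ell+kL_1}$, each $\zeta_k$ has second moment at most $CL_1^2$. If $k$ is not central and $\vartheta(\ell+kL_1)\in\mathcal B'$, its conditional mean is at most $\varepsilon L_1$, by the induction hypothesis and (2.11). The sum $Z$ of the $\zeta_k$ over noncentral $k<n$ thus satisfies

$$\mathbb E[Z]\le\varepsilon L+o_\rho(1).\tag{2.13}$$

Nonexpansiveness also gives, for every $k$,

$$\|y_k-\Psi_{kL_1}(y_0)\|\le\sum_{i<k}\zeta_i.\tag{2.14}$$

We now deal with the central indices. Below, $C'$ denotes constants that may depend on $\varepsilon$ but not on $L$ or $\rho$.

**First case: $c_0=0$.** The origin is then a fixed point of $\Psi$, so $\Psi$ does not increase norms. If no $k<n$ is central, (2.14) bounds the error by $Z$. Otherwise, let $k_1$ and $k_2$ be the first and last central indices below $n$. Then

$$\|\Psi_{nL_1}(y_0)\|\le\|\Psi_{k_1L_1}(y_0)\|\le r+Z,\qquad\|y_n\|\le r+\zeta_{k_2}+Z.$$

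The first bound uses (2.14), and the second uses $\|y_{k+1}\|\le\|y_k\|+\zeta_k$. Moreover, $\mathbb E[\max_{k<n}\zeta_k]\le(\sum_{k<n}\mathbb E[\zeta_k^2])^{1/2}\le CL_1\sqrt n$. Hence

$$\mathbb E\|y_n-\Psi_{nL_1}(y_0)\|\le2\varepsilon L+C'\sqrt L+o_\rho(1).\tag{2.15}$$

**Second case: $c_0>0$.** We show that the expected number of central indices is bounded independently of $L$. Let $v\in U$ be the unit vector pointing to the nearest point of $\operatorname{conv}(\Pi\mathcal Z_0)$. Then $\langle v,z\rangle\ge c_0$ on $\mathcal Z_0$. Put $\psi_k=\langle v,y_k\rangle$.

The flow $\Psi_{L_1}$ increases $\langle v,\cdot\rangle$ by at least $c_0L_1$. At a noncentral index with $\vartheta(\ell+kL_1)\in\mathcal B'$, the conditional mean of $\psi_{k+1}-\psi_k$ is therefore at least $c_0L_1/2$. By Lemma 2.5(c), there is $\lambda_1>0$ such that $W'_k=\exp(-\lambda_1(\psi_k-r)_+)$ satisfies

$$\mathbb E[W'_{k+1}\mid\mathcal G_{\ell+kL_1}]\le W'_k\qquad\text{when }\vartheta(\ell+kL_1)\in\mathcal B'.\tag{2.16}$$

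Indeed, $k$ is not central if $\psi_k>r$, and otherwise $W'_k$ has its largest value, one.

We claim that there are an integer $j$ and $p>0$, independent of $L$ and $\rho$, such that for large $\rho$,

$$\mathbb P(\psi_{k+j}-\psi_k\ge2r+1\mid\mathcal G_{\ell+kL_1})\ge p\qquad\text{when }\vartheta(\ell+kL_1)\in\mathcal B'.\tag{2.17}$$

To prove this, condition on $\mathcal G_{\ell+kL_1}$ and let $t_0=t(\ell+kL_1)$. By (2.10), Lemma 2.3 applies throughout $\mathcal B$ once $\rho\ge2\rho_0$. Hence

$$\exp(q\langle v,\theta_t-\theta_{t_0}\rangle)\prod_{t_0\le i<t}(1+\eta\Delta_i)^{-1}$$

is a submartingale when stopped at the exit from $\mathcal B$ or at $t(\ell+(k+j)L_1)$, whichever comes first. It is dominated by $e^{q\Lambda}$, where $\Lambda$ is the path length of these $j$ blocks. This variable is square-integrable by Lemma 2.5(a), so the stopped value has mean at least one.

The exit event contributes $o_\rho(1)$ to this mean, by Cauchy–Schwarz. On its complement, $\prod_i(1+\eta\Delta_i)\ge jL_1-C$. Writing $G=\psi_{k+j}-\psi_k$, we get $\mathbb E[e^{qG}]\ge(jL_1-C)/2$ for large $\rho$. Choose $j$ so that this is at least $e^{q(2r+1)}+1$. Then

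$$1\le\mathbb E\big[e^{qG}\mathbf 1\{G\ge2r+1\}\big]\le\mathbb E[e^{2q\Lambda}]^{1/2}\,\mathbb P(G\ge2r+1)^{1/2},$$

and Lemma 2.5(a) gives (2.17).

At a central index, $W'_k=1$ and $\psi_k\ge-r$. By (2.17), we then have $W'_{k+j}\le e^{-\lambda_1}$ with conditional probability at least $p$. At a noncentral index, we apply (2.16) $j$ times. Accounting for exits from $\mathcal B'$, we obtain

$$\mathbb E[W'_{k+j}]\le\mathbb E[W'_k]-p(1-e^{-\lambda_1})\,\mathbb P(k\text{ is central})+o_\rho(1).$$

Summing over $k<n$ bounds the expected number of central indices by $j/(p(1-e^{-\lambda_1}))+o_\rho(1)$. Each contributes at most $CL_1$ to (2.14) in conditional mean. Together with (2.13), this proves (2.15) in the second case as well.

**Combining the estimates.** The remaining clock time $L-nL_1$ adds at most $CL_1$ to the expected error. By (2.11), (2.12), and (2.15), the left side of (2.5) is at most $2\varepsilon L+C'\sqrt L+o_\rho(1)$. This is at most $3\varepsilon L$ if we take $L$ large and then $\rho$ large. Since $\varepsilon$ was arbitrary, the induction is complete. □

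#### 2.1.1 Proof of the escape estimate

The estimate has two sources, depending on the baseline. With a low baseline, episodes without errors move the parameter in direction $v$. With a high baseline, suitable episodes containing an error do so.

*Proof of Lemma 2.3.* Constants may here depend on $c_0$. We omit $\theta_t$ from the notation. Let $G=\langle v,\theta_{t+1}-\theta_t\rangle$, and let $E$ be the event that $\tau_t$ follows $a^*$ throughout. For a first error $e=(s_1,\dots,s_h,a_h)$, define

$$\beta_e=\sum_{k<h}\mu(s_k,a_k)+V^*(s_h)-b_t(s_1).$$

This is the mean of $X_t$ if the learner instead follows $a^*$ from $s_h$ onwards. In particular, $|\beta_e|\le M$.

On $E$, the score is $\sum_h\sum_{a\ne a^*(s_h)}\pi(a\mid s_h)(x_{s_h,a^*(s_h)}-x_{s_h,a})$. Group its terms by the first error $(s_1,\dots,s_h,a)$. By Lemma 2.4(a), the continuation from $s_h$ departs from $a^*$ with probability $O(\Delta_t)$. Therefore

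$$\mathbb E_t[G\mathbf 1_E]=\eta\sum_ep(e)\,\beta_e\,\langle v,z_e\rangle+O(\Delta_t^2).\tag{2.18}$$

Using $e^{qG}\ge1+qG$ on $E$, and the bound $C\Delta_t$ on the probability of $E^c$, we also have

$$\mathbb E_t[e^{qG}]-1\ge q\,\mathbb E_t[G\mathbf 1_E]+\mathbb E_t[e^{qG}\mathbf 1_{E^c}]-C\Delta_t.\tag{2.19}$$

Call $e$ *likely* if $p(e)\ge\nu\Delta_t$, for a constant $\nu>0$ fixed below. Lemma 2.4(a) gives $p(e)/\Delta_t\le C\exp(m(\theta_t)-\langle z_e,\theta_t\rangle)$. For $\rho_0$ large enough in terms of $\nu$, every likely error thus has $z_e\in\mathcal Z_0$. Increasing $\rho_0$ also makes $\Delta_t$ as small as needed.

**Low baseline.** Suppose that every likely error has $\beta_e\ge\Delta_{\min}/2$. The other errors have total probability at most $C\nu\Delta_t$, whereas $\sum_ep(e)\ge c\Delta_t$. Equation (2.18) gives

$$\mathbb E_t[G\mathbf 1_E]\ge(c-C\nu-C\Delta_t)\Delta_t.$$

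Fix $\nu$ small and then $\rho_0$ large, so that the bracket is at least $c/2$. By (2.19), we obtain $\mathbb E_t[e^{qG}]-1\ge(cq/2-C)\Delta_t$.

**High baseline.** Suppose instead that some likely error $e$ has $\beta_e<\Delta_{\min}/2$. Let $\varepsilon_0=c_0/(4H)$. At any state $s$, the variable $\langle v,x_{s,a}-\bar x_s\rangle$ is centered under $\pi(\cdot\mid s)$ and bounded by $D$. It is therefore at most $\varepsilon_0$ with probability at least $\varepsilon_0/(D+\varepsilon_0)$. We can thus select an action $\hat a(s)$ with

$$\pi(\hat a(s)\mid s)\ge c,\qquad\langle v,x_{s,\hat a(s)}-\bar x_s\rangle\le\varepsilon_0 .$$

Consider the trajectories that begin with $e$ and then follow $\hat a$. For large $\rho_0$, equation (2.20) below shows that they satisfy

$$\langle v,\nabla\log p(\tau)\rangle\le-c_0+C\Delta_t+c_0/4\le-c_0/2 .$$

Under the continuation $\hat a$, the mean of $X_t$ is at most $\beta_e-\Delta_{\min}\le-\Delta_{\min}/2$. Hence $X_t\le-\Delta_{\min}/4$ with probability at least $\Delta_{\min}/(4M)$ under that continuation.

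Given $e$, the law of the actual continuation dominates $c^H$ times its law under $\hat a$. Since $e$ is likely, with probability at least $c\Delta_t$ an error occurs and $G\ge c_1:=\eta c_0\Delta_{\min}/8$. Equations (2.18) and (2.19) now give

$$\mathbb E_t[e^{qG}]-1\ge(c\,e^{qc_1}-Cq-C)\Delta_t .$$

For large $q$, the lower bounds in both cases exceed $\eta\Delta_t$. □

### 2.2 Supporting results

**Lemma 2.4** (First-error decomposition)**.** *Identity (2.2) holds. Moreover:*

*(a) For every $\theta$, every first error $e$, and every $s\in\mathcal S^*$,*

$$\frac{c}{1+e^{m(\theta)}}\le\Delta(\theta)\le Ce^{-m(\theta)},\qquad c\Delta(\theta)\le\sum_{e'}p_\theta(e')\le C\Delta(\theta),$$

$$p_\theta(e)\le e^{-\langle z_e,\theta\rangle},\qquad1-\pi_\theta(a^*(s)\mid s)\le C\Delta(\theta).$$

*(b) The function $\log\Delta$ has bounded gradient and Hessian. If $m(\theta)\ge0$, then*

$$F(\theta)=\sum_{z\in\mathcal Z}\omega_z\,z+\sum_{\xi\in\Xi}\varphi_\xi\,\xi,$$

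*where $\omega$ is a probability vector, $\omega_z\le Ce^{m(\theta)-\langle z,\theta\rangle}$, and $|\varphi_\xi|\le Ce^{-|\langle\xi,\theta\rangle|}$.*

*Proof.* Telescoping gives $\Delta(\theta)=\mathbb E_{\tau\sim p_\theta}\sum_h(V^*(s_h)-Q^*(s_h,a_h))$. The terms vanish before the first error. Given that this error is $e$, the remaining sum has mean $g_e(\theta)$. This proves (2.2). Since $\Delta_{\min}\le g_e\le C$, it also gives the bounds on $\sum_ep_\theta(e)$.

We have $p_\theta(e)\le\pi_\theta(a_h\mid s_h)\le e^{-\langle z_e,\theta\rangle}$, which bounds $\Delta$ from above. The probability of making no error is the expectation of $\prod_h\pi_\theta(a^*(s_h)\mid s_h)$ under $a^*$. Each $s\in\mathcal S^*$ has a fixed positive probability under $a^*$, so

$$\sum_ep_\theta(e)\ge c\,\big(1-\pi_\theta(a^*(s)\mid s)\big).$$

At a state attaining the minimum in $m(\theta)$, the last bracket is at least $1/(1+e^{m(\theta)})$. This proves (a).

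Each $g_e$ is a polynomial in the action probabilities and is bounded below. Hence each $\log(p_\theta(e)g_e(\theta))$ has bounded gradient and Hessian. So does their log-sum-exp, which is $\log\Delta$. Differentiating (2.2) gives

$$F=\sum_e\frac{p_\theta(e)g_e}{\Delta}\big(-\nabla\log p_\theta(e)\big)-\sum_e\frac{p_\theta(e)}{\Delta}\nabla g_e,$$

where

$$-\nabla\log p_\theta(e)=z_e-\sum_{k\le h}\ \sum_{a\ne a^*(s_k)}\pi_\theta(a\mid s_k)\big(x_{s_k,a^*(s_k)}-x_{s_k,a}\big).\tag{2.20}$$

Let $\omega_z$ be the sum of $p_\theta(e)g_e/\Delta$ over the errors with $z_e=z$. Its bound follows from (a). When $m(\theta)\ge0$, each vector $\xi$ in the double sum of (2.20) has coefficient at most $e^{-\langle\xi,\theta\rangle}=e^{-|\langle\xi,\theta\rangle|}$.

Finally, $\nabla g_e$ is a combination, with bounded coefficients, of the vectors

$$\nabla\pi_\theta(a\mid s)=\sum_{a'}\pi_\theta(a\mid s)\pi_\theta(a'\mid s)(x_{s,a}-x_{s,a'}).$$

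Each product of probabilities here is at most $\exp(-|\langle x_{s,a}-x_{s,a'},\theta\rangle|)$. This proves (b). □

**Lemma 2.5** (Movement on the regret clock)**.** *Almost surely, $\ell_t\to\infty$. Let $t_0$ be a finite stopping time and $L\ge1$. Let $\Lambda$ be the path length over the rounds $t\ge t_0$ with $\ell_t<\ell_{t_0}+L$. Conditionally on $\mathcal F_{t_0}$:*

*(a) For each $q>0$, $\mathbb E[e^{q\Lambda}]\le e^{C_qL}$. In particular, $\mathbb P(\Lambda>C_1L+y)\le e^{-y}$ and $\mathbb E[\Lambda^2]\le CL^2$.*

*(b) The sum of the centered increments of $\theta_t$ over these rounds, stopped at any stopping time, has second moment at most $CL$.*

*(c) If $|G|\le D\Lambda$ and $\mathbb E[G]\ge a>0$, then $\mathbb E[e^{-\lambda G}]\le1-\lambda a/2$ for some $\lambda>0$ that depends on $a$ and $L$, but not on $G$ or $t_0$.*

*Proof.* Every increment has norm at most $\eta MD$. By Lemma 2.4(a), an error occurs with probability $O(\Delta_t)$, and the score is $O(\Delta_t)$ when none occurs. Thus $\mathbb E_t\|\theta_{t+1}-\theta_t\|\le C\eta\Delta_t$.

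On $[0,\eta MD]$, the function $e^{qy}-1$ is bounded by a multiple of $y$. For a suitable $C'_q$, the process

$$\exp\Big(q\sum_{i<t}\|\theta_{i+1}-\theta_i\|-C'_q\ell_t\Big)$$

is therefore a nonnegative supermartingale. If $\ell_t$ stayed bounded, the total path length would be finite. Then $\theta_t$ would converge and $\Delta_t$ would have a positive limit, a contradiction.

The clock advances by at most $L+C$ over the rounds considered, so optional stopping gives (a). Part (b) follows from $\mathbb E_t\|\theta_{t+1}-\theta_t\|^2\le C\eta\Delta_t$ and the orthogonality of martingale increments.

For (c), use $e^{-\lambda G}\le1-\lambda G+\frac{\lambda^2}2G^2e^{|G|}$ for $\lambda\le1$. Bound the mean of $G^2e^{|G|}$ by (a), and take $\lambda$ small. □

## 3 Expected regret and the role of noise

### 3.1 The post-convergence term

We use a threshold version of the decomposition of Baudry et al. (2025). With $\delta$ from (2.8), write $R_T=P_T+B_T$, where

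$$P_T=\mathbb E\Big[\sum_{t\le T}\Delta_t\mathbf 1\{\Delta_t\le\delta\}\Big],\qquad B_T=\mathbb E\Big[\sum_{t\le T}\Delta_t\mathbf 1\{\Delta_t>\delta\}\Big]$$

are the post-convergence term and the failure term.

**Theorem 3.1** (Expected regret)**.** *Under the assumptions of Section 1.1, for every $\eta>0$,*

$$\lim_{T\to\infty}\frac{P_T}{\log T}=\frac{\mathbb P(\mathcal C)}{\eta\gamma^2}\qquad\text{and}\qquad R_T\sim\frac{\log T}{\eta\gamma^2}+B_T .$$

Thus $\liminf_TR_T/\log T\ge1/(\eta\gamma^2)$ on every instance, and $R_T/\log T$ converges to this value exactly when $B_T=o(\log T)$. In a tabular bandit, $\Delta_t>\delta$ forces $1-\pi_{\theta_t}(a^*)\ge c$. The first conclusion of Theorem 1.1 then bounds $B_T$, and Theorem 3.1 recovers the second.

*Proof.* Let $S_T=\sum_{t\le T}\Delta_t\mathbf 1\{\Delta_t\le\delta\}$. Theorem 2.1 gives $S_T/\log T\to\mathbf 1_{\mathcal C}/(\eta\gamma^2)$ almost surely. To pass to expectations, it suffices to prove $\mathbb E[S_T^2]\le C\log^2T$ for $T\ge2$. We use the notation of part 3 of the proof of Theorem 2.1.

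Rounds with $\Delta_t\le1/T$ contribute at most one to $S_T$. By (2.8) and Lemma 2.4(a), every other contributing round satisfies $\rho'\le m(\theta_t)\le\log T+C$. Let $I_k$ indicate that the $k$th block contains a round satisfying these two inequalities. Each block carries bounded regret, so $S_T\le1+C\sum_kI_k$.

Let $I'_k$ indicate that $\rho\le m_k\le\log T+C+\rho'-\rho$. By (2.7),

$$\mathbb E[I_k\mid\mathcal G_{kL}]\le2\,\mathbb E[I'_{k+1}\mid\mathcal G_{kL}].$$

Consider $f_k=-\log(W_k+T^{-\lambda})$, which takes values in $[-\log2,\lambda\log T]$. When $I'_k=1$, we have $T^{-\lambda}\le CW_k$. Jensen's inequality and (2.6) therefore give

$$\mathbb E[f_{k+1}\mid\mathcal G_{kL}]\ge f_k+cI'_k.$$

Summing, we find $\mathbb E[\sum_{i\ge k}I_i\mid\mathcal G_{kL}]\le C\log T$ for every $k$. Since $I_k$ is $\mathcal G_{(k+1)L}$-measurable,

$$\mathbb E\Big[\Big(\sum_kI_k\Big)^2\Big]=\sum_k\mathbb E\Big[I_k\Big(1+2\sum_{i>k}I_i\Big)\Big]\le C\log^2T .$$

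This proves the first limit, and the equivalence follows when $\mathbb P(\mathcal C)=1$. Otherwise, Fatou's lemma gives $\liminf_TB_T/T\ge\delta(1-\mathbb P(\mathcal C))>0$, and both sides are equivalent to $B_T$. □

### 3.2 Comparison with exact gradient ascent

Exact gradient ascent uses $\theta_{t+1}=\theta_t+\eta\nabla J(\theta_t)$. We define $\Delta_t$, $\ell_t$, and $\mathrm{Reg}_T$ for it as before.

Consider the following MDP with $H=2$, $d=2$, and a parameter $\kappa>0$. Rewards and transitions are deterministic, and every episode starts at $s$.

| State | Action | Feature | Outcome |
|---|---|---|---|
| $s$ | correct | $z=(1,\kappa)$ | return $1$, no further choice |
| $s$ | wrong | $0$ | move to $s'$ |
| $s'$ | repair | $\xi=(-8,0)$ | return $1/2$ |
| $s'$ | abandon | $0$ | return $0$ |

Here $\mathcal Z=\{z\}$ and $\gamma^2=1+\kappa^2$.

**Proposition 3.2** (Exact gradients can violate the margin law)**.**

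*(a) On any instance of Section 1.1, if exact gradient ascent satisfies $\Delta_t\to0$, then $\liminf_T\mathrm{Reg}_T/\log T\ge1/(\eta\gamma^2)$.*

*(b) In the example, let $\theta_1=0$ and $\eta\le1/8$. Exact gradient ascent satisfies*

$$\mathrm{Reg}_T\sim\frac{\log T}{\eta\kappa^2}\qquad\text{and}\qquad\pi_{\theta_t}(\mathrm{repair}\mid s')\ge\tfrac12\quad\text{for all }t .$$

*(c) In the example, for every $\theta_1$ and $\eta$, REINFORCE almost surely visits $s'$ infinitely often and satisfies*

$$\mathrm{Reg}_T\sim\frac{\log T}{\eta(1+\kappa^2)}\qquad\text{and}\qquad\pi_{\theta_t}(\mathrm{repair}\mid s')=t^{-8/(1+\kappa^2)+o(1)} .$$

The ratio of the two regrets tends to $1+1/\kappa^2$, which is unbounded as $\kappa\downarrow0$. Exact gradient ascent keeps the ability to repair and learns slowly at $s$. REINFORCE loses that ability, although repairing is the better action at every visit to $s'$.

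*Proof.* **The general lower bound.** The update is $\theta_{t+1}-\theta_t=\eta\Delta_tF(\theta_t)$ with $F$ bounded, so $\ell_t\to\infty$ as in Lemma 2.5. The Hessian of $\log\Delta$ is bounded and $\Delta_t\to0$. Taylor's formula and Cauchy–Schwarz give

$$\log\frac{\Delta_1}{\Delta_t}\ge\sum_{i<t}\big(\eta\Delta_i\|F(\theta_i)\|^2-C\Delta_i^2\big)\ge\frac{\|\theta_t-\theta_1\|^2}{\ell_t}-o(\ell_t).$$

By Lemma 2.4(a) and $m(\theta)\le\gamma\|\theta\|$, the left side is at most $\gamma\|\theta_t\|+C$. Hence $\|\theta_t\|\le(\gamma+o(1))\ell_t$, and so $\Delta_t\ge\exp(-(\gamma^2+o(1))\ell_t)$. The argument of (2.9), with $q>\gamma^2$, proves (a).

**Exact gradients in the example.** Let $\sigma$ be the logistic function, $\alpha=\langle z,\theta\rangle$, and $\beta=\langle\xi,\theta\rangle$. Then

$$\Delta=\tfrac12\sigma(-\alpha)\big(1+\sigma(-\beta)\big),\qquad F=\sigma(\alpha)z+\varphi(\beta)\xi,\qquad\varphi(\beta)=\frac{\sigma(\beta)\sigma(-\beta)}{1+\sigma(-\beta)}.$$

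Write $\theta_t=A_tz+A'_t\xi$. We have

$$\beta_t=64A'_t-8A_t,\qquad\alpha_t=\kappa^2A_t-\beta_t/8.\tag{3.1}$$

Exact gradient ascent gives

$$A_{t+1}-A_t=\eta\Delta_t\sigma(\alpha_t),\qquad\beta_{t+1}-\beta_t=8\eta\Delta_t\big(8\varphi(\beta_t)-\sigma(\alpha_t)\big)\in[-1,2].$$

If $\beta_t\in[0,1]$, then $p=\sigma(-\beta_t)$ lies in $[\frac14,\frac12]$, where $8p(1-p)>1+p$. So $\beta_t$ increases in this range. If $\beta_t\ge4$, then $A_t\ge0$ and (3.1) give $\sigma(\alpha_t)\ge\frac12e^{-\beta_t/8}>8e^{-\beta_t}\ge8\varphi(\beta_t)$. So $\beta_t$ decreases in that range. Consequently, $\beta_t\in[0,6]$ for all $t$, and the repair probability $\sigma(\beta_t)$ is at least $\frac12$.

It follows that $\sigma(\alpha_t)$ is bounded away from zero, so $A_t\to\infty$ and $\alpha_t\to\infty$. Then $A_t\sim\ell_t$ and $\log\Delta_t\sim-\kappa^2\ell_t$. Applying (2.9) with $\kappa^2$ in place of $\gamma^2$ proves (b).

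**REINFORCE in the example.** The increments of $A_t$ and $A'_t$ have conditional means

$$\tfrac\eta2\,\sigma(\alpha_t)\sigma(-\alpha_t)\big(1+\sigma(-\beta_t)\big)\qquad\text{and}\qquad\tfrac\eta2\,\sigma(-\alpha_t)\sigma(\beta_t)\sigma(-\beta_t).$$

By (1.1), their conditional second moments are at most a constant times these means. We apply the martingale convergence theorem and strong law. Almost surely, each process converges if the sum of its mean increments is finite, and is equivalent to that sum otherwise.

Outside $\mathcal C$, Theorem 2.1 shows that $\alpha_t$ is bounded above. Along such a run, the first mean is of order $e^{\alpha_t}$ and the second is at most $\eta e^{-\beta_t}$. There are two possibilities.

- If $\sum_te^{\alpha_t}<\infty$, then $A_t$ converges. By (3.1), $e^{-\beta_t}$ is of order $e^{8\alpha_t}$ and is summable, so $A'_t$ converges too. Thus $\alpha_t$ converges, which contradicts the summability of $e^{\alpha_t}$.
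- If $\sum_te^{\alpha_t}=\infty$, then $A_t\to\infty$, and (3.1) gives $\beta_t\to\infty$. The ratio $e^{-\beta_t}/e^{\alpha_t}=\exp(-\frac78\beta_t-\kappa^2A_t)$ tends to zero, so $A'_t=o(A_t)$. Then (3.1) gives $\beta_t\to-\infty$, again a contradiction.

Hence $\mathbb P(\mathcal C)=1$. Both asymptotics in (c) follow from (2.1), since $\langle\xi,w^*\rangle=-8/(1+\kappa^2)$. Finally, the conditional probability of visiting $s'$ in round $t$ is at least $\Delta_t$, and $\sum_t\Delta_t=\infty$. The conditional Borel–Cantelli lemma gives infinitely many visits. □
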